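\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\GN}{\mathbb{G}_N}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}_0}

\begin{document}
\title{A short proof of asymptotic normality and efficiency for combined
case-control studies in logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}:
How much semiparametric theory is needed to show that pooling case-control
studies gives efficient estimates? Tang, Lin, Dai and Chen (2021) considered
logistic case-control studies with a common unknown covariate distribution.
Their main theorem says that the maximum likelihood estimators of the
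coefficients and of this distribution are jointly asymptotically Gaussian, and
that the coefficients are estimated efficiently. We give a short proof. By a
classical device, the estimator is a parametric regression of the sample label
on the covariates. Summing over the two arms of each study shows that this
regression is identifiable and has nonsingular information. Two moment
equations then give the limiting covariance under fixed sample sizes, the
efficiency bound, and the consistency of the inverse-Hessian variance estimator.

\section{Introduction}
The logistic model relates a response $Y\in\{0,1\}$ to covariates $X\in\R^d$ by
\[
P(Y=1\mid X=x)=\phi(\alpha+\beta^\top x),\qquad \phi(t)=e^t/(1+e^t).
\]
A case-control study draws fixed numbers of observations from the laws of $X$
given $Y=1$ and given $Y=0$. Such data determine $\beta$ but not $\alpha$
(Anderson, 1972; Prentice and Pyke, 1979). Tang {\it et al.} (2021) observed
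that the intercepts can usually be recovered when several studies share one
covariate distribution $F$. They established consistency, asymptotic normality
and efficiency for the nonparametric maximum likelihood estimator, and gave a
variance estimator.

Their design is an instance of biased sampling. For known weight functions, see
Vardi (1985) and Gill, Vardi and Wellner (1988). For weights with unknown
parameters, Scott and Wild (1997) and Gilbert, Lele and Vardi (1999) reduced the
maximization to finitely many variables, and Gilbert (2000) developed a general
large sample theory. Efficiency has usually required a separate argument.
Breslow, Robins and Wellner (2000) treated a single study with randomly chosen
case status. Lee (2007) and Hirose and Lee (2012) treated fixed sample sizes by
projection. The latter paper, whose method is closest to ours, constructs a
least favorable submodel from implicit equations; it assumes nonsingularity and
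states normality for the Euclidean parameters under the usual regularity
conditions. The standard route to a joint limit theorem, as in Zeng and Lin
(2007), is to invert an information operator on a function space and apply an
infinite-dimensional $Z$-theorem. Tang {\it et al.} follow the formulation of
Zeng and Lin. Their proofs are in a supplement that was not available to us, and
we use none of their results.

In this paper we prove all three of their theorems, with no operator inversion,
no implicitly defined submodel and no projection onto a nuisance tangent space.
We start from the finite-dimensional reduction (Proposition~\ref{p:red}). It is
due to the authors just cited, and its proof by factoring one joint law in two
ways goes back to Anderson (1972) and Prentice and Pyke (1979); see also Roeder,
Carroll and Lindsay (1996). Our contribution is to finish from there with two
short lemmas. Lemma~\ref{l:id} obtains a unique population maximum and a
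nonsingular information matrix from a single linear condition, which is
equivalent to identifiability. Lemma~\ref{l:key} shows that the influence
function is centered in every sample, is a gradient, and is itself a score. That
these properties imply efficiency is standard (Bickel {\it et al.}, 1993). The
remaining work is two Taylor expansions in a Euclidean parameter.

\section{Theory and Methods}
There are $K$ studies, with coefficients
$\theta=(\alpha_1,\ldots,\alpha_K,\beta_1^\top,\ldots,\beta_K^\top)^\top$.
Label the $2K$ samples by $s=(k,y)$, where $y=1$ for cases and $y=0$ for
controls, and put
\[
w_{k1}(\theta,x)=\phi(\alpha_k+\beta_k^\top x),\qquad
w_{k0}(\theta,x)=1-w_{k1}(\theta,x).
\]
We write $Fg$ for $\int g\,dF$. The samples are independent, and sample $s$
consists of the first $n_s$ terms of an i.i.d.\ sequence with law
\begin{equation}\label{e:Q}
Q_s(dx)=w_s(\theta,x)F(dx)/W_s,\qquad W_s=Fw_s(\theta,\cdot).
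\end{equation}
List the pooled data as $(S_i,X_i)$, $i=1,\ldots,N$; the labels $S_i$ are not
random. Let $\PN$ be the empirical measure of these pairs, and let
$\lambda_N=(n_s/N)_s$. The true parameters are $\theta_0$ and $F_0$, the support
of $F_0$ is $\cX$, and $w_s^0=w_s(\theta_0,\cdot)$. Conditions (C1)--(C3) of
section~\ref{s:asy} are in force throughout.

\subsection{Identifiability}
We call $\theta_0$ identifiable if no pair $(\theta,F)$ in the model with
$\theta\ne\theta_0$ gives the same $2K$ laws (\ref{e:Q}) as $(\theta_0,F_0)$.

\begin{proposition}\label{p:id}
The following are equivalent.
\begin{itemize}
\item[(a)] $\theta_0$ is identifiable.
\item[(b)] If constants $c_s$ make $c_{k0}w^0_{k0}+c_{k1}w^0_{k1}$ the same
function, $F_0$-almost everywhere, for every $k$, then all $2K$ constants are
equal.
\item[(c)] No true slope $\beta_{k,0}$ is zero, and the $K$ true vectors
$(\alpha_{k,0},\beta_{k,0})$ are not all equal up to sign.
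\end{itemize}
\end{proposition}

Part (a) is the standing assumption of Tang {\it et al.}, and the theorems need
only that it implies (b). Part (b) expresses that $F_0$ is the only law that is
a mixture of the case and control laws of every study. Shi {\it et al.} (2024)
use the same mixture relation to identify an intercept from external data. The
sign in (c) matters because reversing it merely exchanges cases and controls.

\subsection{Maximum Likelihood Estimation and the Score Functions}
The estimator $(\hat\theta,\hat F)$ of Tang {\it et al.} is any maximizer of
\begin{equation}\label{e:lik}
\tilde l(\theta,F)=\sum_{i=1}^N\log\{w_{S_i}(\theta,X_i)\,p_i\}
-\sum_s n_s\log W_s,\qquad p_i=F\{X_i\},
\end{equation}
over $\theta$ in the compact parameter set $\cB$ and distributions $F$ on the
observed points. A maximizer exists because $e^{\tilde l}$ is continuous on a
compact set, and it has all $p_i>0$.

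For a probability vector $\lambda=(\lambda_s)$ with positive entries and a
distribution $F$ on $\cX$, define a law for $(S,X)$ by
$P(s,dx)=\lambda_sQ_s(dx)$. Put
\begin{equation}\label{e:a}
a_s=\log\frac{\lambda_s/W_s}{\lambda_{10}/W_{10}},\qquad
\eta=\big(\theta,(a_s)_{s\ne(1,0)}\big),\qquad
D_\eta(x)=\sum_s e^{a_s}w_s(\theta,x),
\end{equation}
so that $a_{10}=0$. Then $P(s,dx)$ is proportional to
$e^{a_s}w_s(\theta,x)F(dx)$, and conditioning on $X$ gives
\begin{equation}\label{e:two}
\lambda_sQ_s(dx)=\pi_\eta(s\mid x)H(dx),\qquad
\pi_\eta(s\mid x)=\frac{e^{a_s}w_s(\theta,x)}{D_\eta(x)},\qquad
dH=\frac{D_\eta\,dF}{FD_\eta}.
\end{equation}

\begin{proposition}\label{p:red}
Let $(\hat\eta,\hat H)$ correspond to $(\hat\theta,\hat F,\lambda_N)$ under
(\ref{e:a}) and (\ref{e:two}). Then $\hat\eta$ maximizes $\PN\log\pi_\eta$ over
$\cB\times\R^{2K-1}$, and $\hat H$ is the empirical distribution of
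$X_1,\ldots,X_N$. In particular,
\begin{equation}\label{e:Fhat}
\hat Fg=\PN(g/D_{\hat\eta})\big/\PN(1/D_{\hat\eta}).
\end{equation}
\end{proposition}

Let $u(s,x)=\partial_\theta\log w_s(\theta,x)$, and let
$m(s,x)=\partial_\eta\log\{e^{a_s}w_s(\theta,x)\}$. Thus $m$ consists of $u$
followed by the indicators of the $2K-1$ labels other than $(1,0)$. With
expectations taken under $P$, the score and information of the label regression
$\pi_\eta$ are
\[
\dot\ell=\partial_\eta\log\pi_\eta=m-E(m\mid X),\qquad
J=P(\dot\ell\dot\ell^\top).
\]
When $J$ is nonsingular, define for $v\in\R^{Kd+K}$ and bounded measurable $g$
\begin{equation}\label{e:psi}
h_g=(g-Fg)\frac{dF}{dH},\qquad
\psi_{v,g}=h_g+\dot\ell^\top J^{-1}\left\{\binom v0-P(h_gm)\right\}.
\end{equation}
This will be the influence function of $v^\top\hat\theta+\hat Fg$. Note that
$P\psi_{v,0}^2=v^\top\Sigma v$, where $\Sigma$ is the $\theta$-block of $J^{-1}$.

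\subsection{Asymptotic properties}\label{s:asy}
The conditions of Tang {\it et al.} are as follows.
\begin{itemize}
\item[(C1)] $F_0$ has a continuous density and bounded support.
\item[(C2)] No nonzero linear form in $X$ vanishes almost surely.
\item[(C3)] $\theta_0$ is interior to the compact parameter set $\cB$.
\end{itemize}
In the three theorems, $\theta_0$ is identifiable, and $N\to\infty$ with
$\lambda_N\to\lambda_0$, a vector with positive entries. We write $\eta_0$,
$P_0$ and $H_0$ for the objects attached to $(\theta_0,F_0,\lambda_0)$, and
evaluate $J$, $\Sigma$ and $\psi_{v,g}$ there. The class $\cG$ is the unit ball
of the functions of bounded variation or, more generally, any uniformly bounded
class that is Donsker under each true $Q_s$. Remarks~\ref{r:n} and~\ref{r:G}
explain these conventions.

\begin{theorem}[Consistency]\label{t:1}
Almost surely, $\hat\theta\to\theta_0$ and $\sup_x|\hat F(x)-F_0(x)|\to0$.
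\end{theorem}

\begin{theorem}[Asymptotic normality and efficiency]\label{t:2}
Uniformly in $|v|\le1$ and $g\in\cG$,
\begin{equation}\label{e:lin}
\sqrt N\{v^\top(\hat\theta-\theta_0)+(\hat F-F_0)g\}
=\frac1{\sqrt N}\sum_{i=1}^N\psi_{v,g}(S_i,X_i)+o_P(1).
\end{equation}
The sequence $\sqrt N(\hat\theta-\theta_0,\hat F-F_0)$ has a tight centered
Gaussian weak limit in $\R^{Kd+K}\times\ell^\infty(\cG)$, with covariance
function $P_0(\psi_{v,g}\psi_{v',g'})$. Each estimator
$v^\top\hat\theta+\hat Fg$ is regular and semiparametrically efficient. In
particular, the limiting covariance $\Sigma$ of $\sqrt N(\hat\theta-\theta_0)$
is the efficiency bound for $\theta$.
\end{theorem}

\begin{theorem}[Variance estimation]\label{t:3}
Impose the constraint in (\ref{e:lik}) by setting $p_N=1-\sum_{i<N}p_i$. Let
$NI_N$ be the negative Hessian of $\tilde l$ in $(\theta,p_1,\ldots,p_{N-1})$ at
the maximizer. For $v\in\R^{Kd+K}$ and $g\in\cG$, put
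$\vec g=(g(X_i)-g(X_N))_{i<N}$. Almost surely, $I_N$ is eventually positive
definite and
\[
(v^\top,\vec g^{\,\top})\,I_N^{-1}\,(v^\top,\vec g^{\,\top})^\top
\to P_0\psi_{v,g}^2 .
\]
Moreover, the $\theta$-block of $I_N^{-1}$ tends to $\Sigma$.
\end{theorem}

\begin{remark}\label{r:n}
Tang {\it et al.} display only the condition that each study's size diverges and
its share of $N$ converges. We read this as requiring a positive limiting share
for both arms, as Quan {\it et al.} (2024) do explicitly in a related model. The
requirement cannot simply be dropped. If a study's share tends to zero, only
$o(N)$ observations depend on its coefficients, so their bound at rate $\sqrt N$
is infinite. Positive shares for whole studies are not enough either. Take $K=2$,
$\beta_{1,0}=\beta_{2,0}=\beta\ne0$, $\alpha_{1,0}\ne\alpha_{2,0}$, a symmetric
$\cB$, and one case per study. Let $dF'\propto e^{-\beta^\top x}dF_0$. Then
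$(\theta_0,F_0)$ and $(-\theta_0,F')$ both satisfy Proposition~\ref{p:id}(c) and
have the same control laws. Their likelihood ratio is therefore bounded
uniformly in $N$, and no estimator is consistent at both.
\end{remark}

\begin{remark}\label{r:G}
In the class $\{g\in BV:|g|\le1\}$ of Tang {\it et al.}, the norm must bound the
variation as well as the supremum. Otherwise the class contains the indicator of
the observed points, for which $(\hat F-F_0)g=1$. For $d>1$ we use the
Hardy--Krause variation on a box containing $\cX$. Each member of the unit ball
is a pointwise limit of step functions on grids, and these are linear
combinations of orthant indicators with absolute coefficients summing to at most
one. The ball is thus Donsker under every law, by (T2) below.
\end{remark}

\section*{Supplementary material}
We use the following textbook facts, applied to each of the $2K$ samples.
\begin{itemize}
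\item[(T1)] For a smooth function $\xi_\eta(x)$, with $\eta$ and $x$ ranging over
compact sets, the class $\{\xi_\eta\}$ is Donsker (van der Vaart, 1998,
Example 19.7).
\item[(T2)] The orthant indicators form a Donsker class. For uniformly bounded
classes, the Donsker property is preserved by pairwise sums and products,
symmetric convex hulls, and pointwise sequential limits. A Donsker class obeys
the uniform strong law, and its empirical process is asymptotically
equicontinuous in $L_2$ (van der Vaart and Wellner, 1996, sections 2.1, 2.5
and 2.10).
\item[(T3)] A model differentiable in quadratic mean is locally asymptotically
normal. Under its local alternatives, the normal limit of an asymptotically
linear statistic is shifted by its asymptotic covariance with the log likelihood
ratio (van der Vaart, 1998, Theorem 7.2 and Example 6.7).
\end{itemize}

\subsection*{Two lemmas}

\begin{lemma}\label{l:id}
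Suppose that condition (b) of Proposition~\ref{p:id} holds. If
$\pi_\eta=\pi_{\eta_0}$ for all $s$ and $F_0$-almost all $x$, then
$\eta=\eta_0$. Moreover, $J$ is positive definite at the true parameter.
\end{lemma}

\begin{proof}
By (C1), an affine function that vanishes $F_0$-almost everywhere is zero. All
identities below hold $F_0$-almost everywhere.

The equality $\pi_\eta=\pi_{\eta_0}$ says that
\[
c_sw_s^0=R\,w_s(\theta,\cdot),\qquad\text{where }
c_s=e^{a_{s,0}-a_s},\quad R=D_{\eta_0}/D_\eta .
\]
Summing over the two arms of study $k$ gives
$c_{k0}w^0_{k0}+c_{k1}w^0_{k1}=R$. By (b), every $c_s$ equals $c_{10}=1$. Hence
$R=1$ and $w_s(\theta,\cdot)=w_s^0$, so $\eta=\eta_0$.

Next let $z^\top Jz=0$. Split $z$ as $(b,(c_s)_{s\ne(1,0)})$ and set $c_{10}=0$.
Then $z^\top m$ equals $R=E(z^\top m\mid X)$, a function of $x$ alone. That is,
\[
b^\top\partial_\theta w_s(\theta_0,\cdot)+c_sw_s^0=R\,w_s^0 .
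\]
Summing over the two arms removes the derivative and again gives
$c_{k0}w^0_{k0}+c_{k1}w^0_{k1}=R$. By (b), every $c_s$ equals $c_{10}=0$. Hence
$R=0$ and $b^\top\partial_\theta w_{k1}(\theta_0,\cdot)=0$. The last expression
is $w^0_{k0}w^0_{k1}$ times the affine function whose coefficients are the
entries of $b$ for study $k$. So $z=0$.
\end{proof}

For $b\in\R^{Kd+K}$ and $q\in L_2(F)$ with $Fq=0$, put
\[
T_{b,q}=b^\top u+q(X)-E\{b^\top u+q(X)\mid S\}.
\]
By (\ref{e:Q}), $T_{b,q}(s,\cdot)$ is the score of $Q_s$ when $\theta$ moves in
direction $b$ and $F$ moves with score $q$.

\begin{lemma}\label{l:key}
At any $(\theta,F,\lambda)$ where $J$ is nonsingular, $\psi=\psi_{v,g}$ satisfies
\begin{itemize}
\item[(i)] $E(\psi\mid S)=0$;
\item[(ii)] $P(\psi T_{b,q})=v^\top b+F(gq)$ for all $(b,q)$;
\item[(iii)] $\psi=T_{b_*,q_*}$ for some $b_*$ and some bounded $q_*$.
\end{itemize}
Consequently, with $0/0$ read as $0$,
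\begin{equation}\label{e:max}
\max_{b,q}\frac{\{v^\top b+F(gq)\}^2}{PT_{b,q}^2}=P\psi^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $E(\dot\ell\mid X)=0$, the score $\dot\ell$ is orthogonal to all functions
of $X$, and $P(m\dot\ell^\top)=J$. Thus (\ref{e:psi}) gives the two moment
equations
\begin{equation}\label{e:mom}
P(\psi m)=\binom v0,\qquad
P\{\psi\,q(X)\}=F\{(g-Fg)q\}\quad\text{for all }q\in L_2(F).
\end{equation}
By the first, $\psi$ is orthogonal to $2K-1$ of the label indicators. By the
second with $q=1$, it is orthogonal to the sum of all $2K$. This proves (i). The
centering term of $T_{b,q}$ is therefore orthogonal to $\psi$, and (ii) follows
from (\ref{e:mom}). By its definition, $\psi$ has the form
$b_*^\top u+q_*(X)+c(S)$ with $q_*$ bounded, and moving a constant into $c$ makes
$Fq_*=0$. Then (i) forces $c(S)$ to be the centering term, which proves (iii).
Finally, (ii) and the Cauchy--Schwarz inequality bound the ratio in (\ref{e:max})
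by $P\psi^2$, and (iii) gives equality.
\end{proof}

\subsection*{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{p:id}]
(a)$\Rightarrow$(b). Suppose that $c_{k0}w^0_{k0}+c_{k1}w^0_{k1}=R$ for all $k$,
with the $c_s$ not all equal. Then $c_{k0}\ne c_{k1}$ for some $k$, since
otherwise every $c_s$ equals $R$. Replacing $c_s$ by $1+tc_s$ for a small
$t\ne0$, we may take all $c_s$ close to $1$. Keep the slopes, and set
\[
\alpha_k=\alpha_{k,0}+\log(c_{k1}/c_{k0}),\qquad dF\propto R\,dF_0 .
\]
Then $w_s(\theta,\cdot)=c_sw_s^0/R$, so no $Q_s$ changes. The pair $(\theta,F)$
satisfies (C1)--(C3) and has $\theta\ne\theta_0$, contradicting (a).

(b)$\Rightarrow$(a). If $(\theta,F)$ gives the true laws $Q_s$, then
$(\theta,F,\lambda_0)$ gives the law $P_0$. So $\pi_\eta=\pi_{\eta_0}$, and
Lemma~\ref{l:id} yields $\theta=\theta_0$.

(b)$\Rightarrow$(c). If $\beta_{k,0}=0$, then $w^0_{k0}$ and $w^0_{k1}$ are
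constants, and (b) fails for $c_{k0}=w^0_{k1}$, $c_{k1}=-w^0_{k0}$ and all other
$c_s=0$. If the $K$ vectors agree up to sign, each study has an arm with weight
$w^0_{11}$, and (b) fails for $c_s=1$ on these arms and $c_s=0$ on the others.

(c)$\Rightarrow$(b). Let $R=c_{k0}+(c_{k1}-c_{k0})w^0_{k1}$ be the common
function. If $R$ is constant, then every $c_s$ equals $R$, because no $w^0_{k1}$
is constant. Otherwise each $w^0_{k1}$ is an affine function of $w^0_{11}$ on an
open set, by (C1), and hence on $\R^d$, by analyticity. Both functions have range
$(0,1)$, so $w^0_{k1}$ is $w^0_{11}$ or $1-w^0_{11}$ for every $k$. This
contradicts (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:red}]
Let $F$ and $H$ range over the distributions whose support is the set of observed
points. The map $(\theta,F,\lambda)\mapsto(\eta,H)$ is a bijection onto all pairs
with $\eta\in\cB\times\R^{2K-1}$; its inverse is given by $dF\propto dH/D_\eta$
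and $\lambda_s\propto e^{a_s}W_s$. Evaluating (\ref{e:two}) at the data gives
\[
\tilde l(\theta,F)+\sum_sn_s\log\lambda_s
=N\,\PN\log\pi_\eta+\sum_{i=1}^N\log H\{X_i\}.
\]
The triple $(\hat\theta,\hat F,\lambda_N)$ maximizes the left side, so
$(\hat\eta,\hat H)$ maximizes the right side. There $\eta$ and $H$ vary
separately, and the empirical distribution is the unique maximizer in $H$.
\end{proof}

\subsection*{Proofs of the theorems}
By Proposition~\ref{p:id}, Lemma~\ref{l:id} applies. Put
$r_\eta=(F_0D_{\eta_0})/D_\eta$. This is a smooth function of $(\eta,x)$, and
\begin{equation}\label{e:r}
r_{\eta_0}=\frac{dF_0}{dH_0},\qquad
\partial_\eta r_\eta\big|_{\eta_0}=-r_{\eta_0}E(m\mid X),\qquad
\hat Fg=\frac{\PN(gr_{\hat\eta})}{\PN r_{\hat\eta}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:1}]
On $\cB\times\cX$ the weights $w_s$ lie in $[\epsilon,1]$ for some $\epsilon>0$.
So do the $W_s$, and by (\ref{e:a}) the estimator $\hat\eta$ stays in a fixed
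compact set. Almost surely $\PN\log\pi_\eta\to P_0\log\pi_\eta$ uniformly on that
set. By Proposition~\ref{p:red}, every limit point $\eta$ of $\hat\eta$ then
satisfies $P_0\log(\pi_{\eta_0}/\pi_\eta)\le0$. The left side is an average of
Kullback--Leibler divergences, so $\pi_\eta=\pi_{\eta_0}$ almost everywhere.
Lemma~\ref{l:id} gives $\hat\eta\to\eta_0$.

Hence $r_{\hat\eta}\to r_{\eta_0}$ uniformly on $\cX$, and
$\PN r_{\hat\eta}\to1$. By (\ref{e:r}) and the strong law, $\hat Fg\to F_0g$
almost surely for each bounded measurable $g$. By (T2), the convergence is
uniform over orthant indicators.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}]
Let $\eta_N$ and $\bar P_N$ be the parameter and the law attached to
$(\theta_0,F_0,\lambda_N)$. Then $\eta_N\to\eta_0$, and $\bar P_N\to P_0$ in
total variation. The process $\GN=\sqrt N(\PN-\bar P_N)$ is the sum of the $2K$
independent empirical processes of the samples, with weights $\sqrt{n_s/N}$. On
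a class that is Donsker in every sample, $\GN$ is therefore asymptotically
equicontinuous and has a tight centered Gaussian limit, with covariance
$P_0\{\mathrm{cov}(\xi,\xi'\mid S)\}$ at the functions $\xi,\xi'$.

{\it Step 1: expansion of $\hat\eta$.}
By (\ref{e:two}), $\bar P_N\dot\ell_{\eta_N}=0$. By consistency and (C3),
eventually $\PN\dot\ell_{\hat\eta}=0$. Taylor's formula gives
\[
\GN\dot\ell_{\eta_N}=J_N\sqrt N(\hat\eta-\eta_N),\qquad
J_N=-\int_0^1\PN\ddot\ell_{\eta_N+t(\hat\eta-\eta_N)}\,dt,
\]
where $\ddot\ell_\eta=\partial_\eta^2\log\pi_\eta$. By the uniform strong law,
$J_N\to-P_0\ddot\ell_{\eta_0}$. This limit equals $J$, as one sees by
differentiating $\sum_s\pi_\eta(s\mid x)=1$ twice. Lemma~\ref{l:id} and
equicontinuity yield
\begin{equation}\label{e:eta}
\sqrt N(\hat\eta-\eta_N)=J^{-1}\GN\dot\ell_{\eta_0}+o_P(1).
\end{equation}
The $\theta$-component of the left side is $\sqrt N(\hat\theta-\theta_0)$.

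{\it Step 2: expansion of $\hat F$.}
Put $\bar g=g-F_0g$. The $X$-marginal of $\bar P_N$ is proportional to
$D_{\eta_N}dF_0$, so $\bar P_N(\bar gr_{\eta_N})=0$. By (\ref{e:r}),
\begin{align*}
(\PN r_{\hat\eta})\sqrt N(\hat F-F_0)g
&=\GN(\bar gr_{\hat\eta})
  +\sqrt N\,\bar P_N\{\bar g(r_{\hat\eta}-r_{\eta_N})\}\\
&=\GN h_g-P_0(h_gm)^\top\sqrt N(\hat\eta-\eta_N)+o_P(1),
\end{align*}
uniformly in $g\in\cG$. For the first term we used equicontinuity on the class
$\{\bar gr_\eta:g\in\cG,\ |\eta-\eta_0|\le1\}$, which is Donsker by (T1) and
(T2). For the second we used Taylor's formula with the derivative in
(\ref{e:r}), the uniform bound on $\cG$, and
$\sqrt N(\hat\eta-\eta_N)=O_P(1)$.

Since $\PN r_{\hat\eta}\to1$, substituting (\ref{e:eta}) shows that the left side
of (\ref{e:lin}) is $\GN\psi_{v,g}+o_P(1)$ uniformly. By Lemma~\ref{l:key}(i),
$\psi_{v,g}$ has mean zero in each sample, so $\bar P_N\psi_{v,g}=0$ and
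(\ref{e:lin}) follows. Each $\psi_{v,g}$ is $h_g$ plus a linear combination, with
bounded coefficients, of the entries of $\dot\ell$. The class $\{\psi_{v,g}\}$ is
thus Donsker in every sample, which gives the joint weak convergence. By
Lemma~\ref{l:key}(i) again, the limiting covariance is
$P_0(\psi_{v,g}\psi_{v',g'})$.

{\it Step 3: efficiency.}
The semiparametric bound for $v^\top\theta+Fg$ is the supremum of the
Cram\'er--Rao bounds over submodels $(\theta_t,F_t)$ in which
$\theta_t=\theta_0+tb+o(t)$ and $F_t$ is differentiable in quadratic mean at
$F_0$, with score $q$ say. The weights are bounded, smooth and positive and $\cX$
is compact, so each $Q_s$ is then differentiable in quadratic mean with score
$T_{b,q}(s,\cdot)$. The information per observation tends to $P_0T_{b,q}^2$, and
the target has derivative $v^\top b+F_0(gq)$. The Cram\'er--Rao bound is
therefore the ratio in (\ref{e:max}).

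Every continuous $q$ with $F_0q=0$ arises from the submodel $dF_t=(1+tq)\,dF_0$,
which satisfies (C1), and such $q$ are dense among the centered functions in
$L_2(F_0)$. By (\ref{e:max}), the semiparametric bound is $P_0\psi_{v,g}^2$, the
variance found in Step 2.

Finally, under $t=\tau/\sqrt N$, (T3) shifts the limit of (\ref{e:lin}) by
$\tau P_0(\psi_{v,g}T_{b,q})$. By Lemma~\ref{l:key}(ii), this is the limit of
$\sqrt N$ times the change in the target. Hence the estimator is regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:3}]
A hat denotes evaluation at $(\hat\theta,\hat F,\lambda_N)$, and all limits are
almost sure. By (C1) there are no ties. By Proposition~\ref{p:red},
$\hat P(s,dx)=\pi_{\hat\eta}(s\mid x)\hat H(dx)$ has the same $X$-marginal as
$\PN$. Since $\hat\eta\to\eta_0$, the strong law gives $\hat P\xi\to P_0\xi$ for
each bounded measurable $\xi$. Together with the proof of Theorem~\ref{t:1},
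this shows in turn that $\hat J\to J$, that $\hat\psi_{v,g}\to\psi_{v,g}$
uniformly in $s$ and $x\in\cX$, and that
$\hat P\hat\psi_{v,g}^2\to P_0\psi_{v,g}^2$.

Every line through the maximizer that respects $\sum_ip_i=1$ has the form
$\theta=\hat\theta+tb$, $p_i=\hat p_i\{1+tq(X_i)\}$, with $\hat Fq=0$. Write
$I_N(b,q)$ for the quadratic form of $I_N$ in this direction, and put
$L_t(s,x)=\log[w_s(\hat\theta+tb,x)\{1+tq(x)\}]$. Along the line,
\[
\tilde l/N=\PN L_t-\sum_s(n_s/N)\log\hat Fe^{L_t(s,\cdot)}+\text{constant}.
\]
At $t=0$, the second derivative of $\log\hat Fe^{L_t(s,\cdot)}$ is the mean of
$L_0''$ plus the variance of $L_0'$, both under $\hat Q_s$. Here
$L_0'=b^\top\hat u+q$ and
$L_0''=b^\top\{\partial_\theta^2\log w_s(\hat\theta,x)\}b-q^2$. The terms in
$q^2$ cancel because the $X$-marginals agree, which leaves
\[
I_N(b,q)=\hat P\hat T_{b,q}^2+b^\top R_Nb,\qquad
R_N=(\hat P-\PN)\,\partial_\theta^2\log w_S(\hat\theta,X)\to0 .
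\]
Apply (\ref{e:max}) at the fitted parameter with $v=b$ and $g=0$. It gives
$|b|^2\le\|\hat\Sigma\|\,\hat P\hat T_{b,q}^2$, so
\[
I_N(b,q)=\{1+o(1)\}\,\hat P\hat T_{b,q}^2\quad\text{uniformly in }(b,q).
\]
If $\hat P\hat T_{b,q}^2=0$, then $b=0$, and $q$ is constant on the observed
points and hence zero. Thus $I_N$ is eventually positive definite. For any
positive definite matrix $A$ we have
$z^\top A^{-1}z=\max_{y\ne0}(z^\top y)^2/(y^\top Ay)$. Using this and then
(\ref{e:max}) at the fitted parameter, we obtain
\[
(v^\top,\vec g^{\,\top})I_N^{-1}(v^\top,\vec g^{\,\top})^\top
=\max_{b,q}\frac{\{v^\top b+\hat F(gq)\}^2}{I_N(b,q)}
=\{1+o(1)\}\,\hat P\hat\psi_{v,g}^2\to P_0\psi_{v,g}^2 .
\]
The choice $g=0$ gives the statement about the $\theta$-block.
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, J. A. (1972). Separate sample logistic discrimination.
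{\it Biometrika} {\bf 59}, 19--35.
\item Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993).
{\it Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins
University Press.
\item Breslow, N. E., Robins, J. M. and Wellner, J. A. (2000). On the
semi-parametric efficiency of logistic regression under case-control sampling.
{\it Bernoulli} {\bf 6}, 447--455.
\item Gilbert, P. B. (2000). Large sample theory of maximum likelihood estimates
in semiparametric biased sampling models. {\it Ann. Statist.} {\bf 28}, 151--194.
\item Gilbert, P. B., Lele, S. R. and Vardi, Y. (1999). Maximum likelihood
estimation in semiparametric selection bias models with application to AIDS
vaccine trials. {\it Biometrika} {\bf 86}, 27--43.
\item Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of
empirical distributions in biased sampling models. {\it Ann. Statist.} {\bf 16},
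1069--1112.
\item Hirose, Y. and Lee, A. (2012). Reparametrization of the least favorable
submodel in semi-parametric multisample models. {\it Bernoulli} {\bf 18},
586--605.
\item Lee, A. (2007). On the semiparametric efficiency of the Scott--Wild
estimator under choice-based and two-phase sampling.
{\it J. Appl. Math. Decis. Sci.}, Article 86180.
\item Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and
case-control studies. {\it Biometrika} {\bf 66}, 403--411.
\item Quan, Z., Lin, Y., Chen, K. and Yu, W. (2024). Efficient semi-supervised
inference for logistic regression under case-control studies. arXiv:2402.15365.
\item Roeder, K., Carroll, R. J. and Lindsay, B. G. (1996). A semiparametric
mixture approach to case-control studies with errors in covariables.
{\it J. Amer. Statist. Assoc.} {\bf 91}, 722--732.
\item Scott, A. J. and Wild, C. J. (1997). Fitting regression models to
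case-control data by maximum likelihood. {\it Biometrika} {\bf 84}, 57--71.
\item Shi, H., Liu, X., Zheng, M. and Yu, W. (2024). Statistical inference for
case-control logistic regression via integrating external summary data.
arXiv:2405.20655.
\item Tang, W., Lin, Y., Dai, L. and Chen, K. (2021). Combining case-control
studies for identifiability and efficiency improvement in logistic regression.
arXiv:2106.00939.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge
University Press.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and
Empirical Processes}. Springer.
\item Vardi, Y. (1985). Empirical distributions in selection bias models.
{\it Ann. Statist.} {\bf 13}, 178--203.
\item Zeng, D. and Lin, D. Y. (2007). Maximum likelihood estimation in
semiparametric regression models with censored data.
{\it J. R. Statist. Soc. B} {\bf 69}, 507--564.
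\end{list}
\endgroup

\end{document}
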